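\documentclass[12pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm,booktabs,float}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\jj}{\bm{j}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hF}{\widehat F}
\newcommand{\tF}{\widetilde F}
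\newcommand{\norm}[1]{\lVert #1\rVert_\infty}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Dimension-Free Grid Rates for Valid Uniform Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Uniform confidence bands for a function $F:[0,1]^d\to\R$ are computed from an $r_n^{1/2}$-consistent estimator evaluated at finitely many nodes. In a Donsker setting, \citet{tsyawo} shows that $\omega(r_n^{d/4})$ nodes suffice when $F$ is twice continuously differentiable. This paper removes the dimension from the exponent when $F$ is a distribution function. For every $\eta>0$, $r_n^{1/2+\eta}$ sequentially chosen nodes give asymptotically exact coverage, and H\"older continuity of unknown order replaces differentiability. For $d\ge2$, $\eta$ cannot tend to zero without further assumptions on the estimator. For general twice continuously differentiable targets, $N_n$ nodes support valid inference if and only if $\liminf N_n/r_n^{d/4}>0$. Necessary and sufficient budgets are obtained for every integer order of ordinary and mixed smoothness.
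\end{abstract}

\section{Introduction}

Confidence bands for counterfactual distributions and related functions \citep{cfm} are meant to cover the target $F$ on a whole rectangle $\X\subset\R^d$. The estimator $\hF$ is computed one point at a time, and in distribution regression each point calls for a separate fit. The number of nodes is therefore a natural measure of the cost of a band. \citet[Theorem 3.2]{tsyawo} proves that a multilinearly interpolated sup-$t$ band has asymptotically exact coverage when $F$ is twice continuously differentiable, $r_n^{1/2}(\hF-F)$ has a Donsker representation, and each axis carries $L_n=\omega(r_n^{1/4})$ nodes. The total is $\omega(r_n^{d/4})$, which for $r_n=n$ exceeds the sample size once $d\ge4$. If $F$ is only H\"older continuous of order $\gamma$, Remark 2.1 of that paper calls for $\omega(r_n^{d/(2\gamma)})$ nodes.

This paper shows that for distribution functions, the leading application, $r_n^{1/2+\eta}$ nodes suffice in every dimension and for every $\eta>0$. The nodes are chosen sequentially, by refining the rectangles that carry the most estimated probability. No stochastic assumption is added, the sample is not split, and the band is not widened.

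There are three contributions. The first is the dimension-free rate (Theorems \ref{thm:weak} and \ref{thm:band}). It holds for every H\"older continuous distribution function, with or without a density, and the H\"older exponent need not be known. The second concerns general twice continuously differentiable targets. The condition $L_n=\omega(r_n^{1/4})$ is necessary for the multilinear band unless $F$ is affine in each coordinate (Theorem \ref{thm:linear}), but quadratic interpolation relaxes it to $\liminf L_n/r_n^{1/4}>0$ under the same hypotheses. The third is a set of necessary and sufficient conditions on the node budget, over all procedures that see the estimator through its values at nodes (Theorem \ref{thm:budget}). For example, let $d\ge3$ and let the target be a twice continuously differentiable distribution function. A valid band based on $N_n$ nodes exists if and only if
\[
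\liminf_{n\to\infty}\frac{N_n}{r_n^{d/4}}>0\quad\text{(fixed nodes)},
\qquad
\liminf_{n\to\infty}\frac{\log N_n}{\log r_n}>\frac12\quad\text{(sequential nodes)}.
\]

Other work on discretised bands uses grids specified in advance. \citet{hall} enlarge interpolated bands by means of bounds on derivatives. \citet{imai} finds the sharp grid rate for computing the critical value of a kernel-based band. In a setting with a functional Gaussian limit, \citet{niko} notes that the grid for the critical value needs no rate, an observation also used below. The last two papers take the centre of the band to be available on the whole index set, whereas the cost of computing the centre is the issue here.

The closest antecedent of the construction is \citet{clm}. They learn a multivariate distribution function to accuracy $\epsilon$ from one-bit queries, through an adaptively built family of $1/\epsilon$ rectangles, up to logarithmic factors. The idea that bounded total mass removes the dimension from the exponent is central to their work. Their queries draw fresh observations, so the error at a point can be driven below the tolerance by repetition, and errors may accumulate by logarithmic factors. Here the error at a node cannot be reduced and is of larger order than the tolerance. Its local fluctuations vanish at an unknown rate, so they may be amplified only by a bounded factor. The construction meets these requirements by combining three older devices: hierarchical and adaptive sparse grids \citep{smolyak,bungartz}, top-down search for heavy intervals \citep{cormode}, and trees of bounded depth with a large branching factor \citep{bentley}. The order $N^{-s/d}$ for recovering a function with $s$ derivatives from $N$ values, and its proof by hidden bumps, are classical \citep{novak}. The need for $\eta>0$ is analogous to the trade-off between storage and query time in range searching \citep{chazelle}.

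Section \ref{sec:interp} defines the interpolation schemes and bounds their errors. Section \ref{sec:inference} establishes weak convergence and coverage. Section \ref{sec:sharp} shows that the rate conditions are sharp, and Section \ref{sec:concl} concludes. Proofs are in the Appendix.

\paragraph{Notation:} The dimension $d$ is fixed, $r_n\to\infty$, and $a_n=\omega(b_n)$ means $b_n/a_n\to0$. After rescaling the axes, $\X=[0,1]^d$. For bounded $f$, let
\[
\osc(f,h):=\sup\{|f(\x)-f(\y)|:\x,\y\in\X,\ \norm{\x-\y}\le h\}.
\]
For an integer $s\ge1$, $\cC^s$ is the class of functions on $\X$ with continuous partial derivatives of total order at most $s$. The class $\cM^s$ consists of the functions with continuous derivatives $\partial^{\bm\nu}$ for all $\bm\nu\in\{0,\dots,s\}^d$, and $\cH$ of those that are H\"older continuous of some positive order. Finally, $\cD$ is the class of restrictions to $\X$ of distribution functions on $\R^d$. Equivalently, $F\in\cD$ if $F(\x)=\mu(\prod_k[0,x_k])$ for a Borel measure $\mu$ on $\X$ of mass at most one. The constant $C$ may change from line to line. Outer probability is used where measurability is in question.

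\section{Interpolation Framework}\label{sec:interp}

\subsection{Interpolation on a tensor grid}

Fix a degree $q\ge1$ and divide $[0,1]$ into $M$ equal intervals. Let $P_Mf$ be the continuous function that, on each interval, is the polynomial of degree at most $q$ agreeing with $f$ at $q+1$ equally spaced points, endpoints included. The value $P_Mf(x)$ is a weighted sum of these $q+1$ values. The weights sum to one, and their absolute values sum to at most a constant $\Lambda$ that depends only on $q$.

On $\X$, let $\PP_M:=P_M\otimes\dots\otimes P_M$ apply $P_M$ in each coordinate. It uses $L=qM+1$ nodes per axis. The case $q=1$ is multilinear interpolation.

\subsection{Pruned interpolation}

Take integers $b\ge2$ and $m\ge1$, and set $M=b^m$. Then $P_M=D_0+\dots+D_{m-1}$, where
\[
D_0:=P_b,\qquad D_j:=P_{b^{j+1}}-P_{b^j}\quad(j\ge1).
\]
The only interval of level $0$ is $[0,1]$. The intervals of level $j\ge1$ are $((i-1)b^{-j},ib^{-j}]$ for $1\le i\le b^j$. A \emph{cell} of level $\jj\in\{0,\dots,m-1\}^d$ is a product $R=I_1\times\dots\times I_d$ in which $I_k$ has level $j_k$. With $|\jj|:=\sum_kj_k$, there are $b^{|\jj|}$ cells of level $\jj$, and they are disjoint. The contribution of $R$ is
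\[
D_Rf:=\one_R\cdot(D_{j_1}\otimes\dots\otimes D_{j_d})f .
\]
It depends only on the values of $f$ on the equally spaced grid of $(qb+1)^d$ points in the closure of $R$, called the nodes of $R$. For $j\ge1$, $D_jf$ vanishes at every multiple of $b^{-j}$. Hence each $D_Rf$ is continuous, and
\begin{equation}\label{eq:hier}
\PP_Mf=\sum_RD_Rf,
\end{equation}
where the sum runs over the cells of all $m^d$ levels.

Most terms of \eqref{eq:hier} will be discarded. To rank them, put $\Delta_{[0,1]}f:=f(1)$, $\Delta_{(u,v]}f:=f(v)-f(u)$ and $\Delta_R:=\Delta_{I_1}\otimes\dots\otimes\Delta_{I_d}$. For $F\in\cD$, inclusion and exclusion give $\Delta_RF=\mu(R)$.

\begin{algorithm}[H]
\caption{Pruned interpolation of $f$, with integer parameters $q,b,m$ and $K\ge1$}\label{alg:prune}
\begin{enumerate}
\item Retain the cell $\X$ of level $\bm0$ and evaluate $f$ at its nodes.
\item Visit the other levels $\jj$ in order of increasing $|\jj|$. Obtain $\jj^-$ by subtracting one from the first positive entry of $\jj$. The candidates are the cells of level $\jj$ contained in a retained cell of level $\jj^-$.
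\item Among the candidates of level $\jj$, retain the $K$ with the largest $\Delta_Rf$, or all if there are at most $K$. Break ties by a fixed rule. Evaluate $f$ at the nodes of the retained cells, and move to the next level.
\item Return $\cS f:=\sum_{R\text{ retained}}D_Rf$.
\end{enumerate}
\end{algorithm}

The vertices of a candidate are nodes of its parent cell, so the ranking requires no extra evaluations. The number of nodes is therefore at most
\begin{equation}\label{eq:count}
m^dK(qb+1)^d .
\end{equation}
The \emph{fixed-node version} of the algorithm retains exactly the cells whose level satisfies $b^{|\jj|}\le K$. It is a sparse grid in base $b$, and it also obeys \eqref{eq:count}.

\subsection{Interpolation error}

The first lemma collects standard properties of the tensor scheme.

\begin{lemma}\label{lem:tensor}
\begin{enumerate}
\item[(a)] If $f$ is bounded, then $\norm{\PP_Mf-f}\le\Lambda^d\osc(f,1/M)$.
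\item[(b)] If $f\in\cC^q$, then $\norm{\PP_Mf-f}=o(M^{-q})$ as $M\to\infty$.
\item[(c)] Let $q=1$ and $f\in\cC^2$, and let $\delta_k$ be the fractional part of $Mx_k$. As $M\to\infty$, uniformly in $\x$,
\[
M^2(\PP_Mf-f)(\x)=\frac12\sum_{k=1}^d\delta_k(1-\delta_k)\,\partial_k^2f(\x)+o(1).
\]
\end{enumerate}
\end{lemma}

The second lemma bounds the effect of pruning when the algorithm is run on contaminated values.

\begin{lemma}\label{lem:prune}
Let $f=F+e$ with $e$ bounded, and put $\varrho:=\osc(e,K^{-1/d})$.
\begin{enumerate}
\item[(a)] If $F\in\cD$, every cell $R$ not retained by Algorithm \ref{alg:prune} satisfies $\mu(R)\le K^{-1}+2^{d+1}\varrho$, and
\[
\norm{\cS f-\PP_Mf}\le(2\Lambda m)^d\big\{K^{-1}+(2^{d+1}+1)\varrho\big\}.
\]
\item[(b)] If $F\in\cM^s$ and $q\ge s-1$, then both versions of the algorithm satisfy
\[
\norm{\cS f-\PP_Mf}\le(2\Lambda m)^d\Big\{K^{-s}\max_{\bm\nu\in\{0,s\}^d}\norm{\partial^{\bm\nu}F}+\varrho\Big\}.
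\]
\end{enumerate}
\end{lemma}

These bounds hold for every $e$, so the same data may be used to select the cells and to estimate $F$. They involve only the local oscillation of $e$, which the algorithm does not need to know. The factor $(2\Lambda m)^d$ is free of $b$. The grid can thus be refined by increasing $b$ with $m$ fixed, while the amplification of $e$ stays bounded.

\section{Inference}\label{sec:inference}

\subsection{Weak convergence}

Let $Z_n:=r_n^{1/2}(\hF-F)$. The following condition is implied by the Donsker representation in \citet[Condition 3.1]{tsyawo}.

\begin{condition}\label{cond:clt}
$Z_n\rightsquigarrow Z$ in $\ell^\infty(\X)$, where $Z$ is a centred Gaussian process with continuous paths.
\end{condition}

For $\eta>0$ and an integer $p\ge1$, the parameters of Algorithm \ref{alg:prune} are set to
\begin{equation}\label{eq:tuning}
q=p,\qquad b=\big\lceil r_n^{\eta/(d+2)}\big\rceil,\qquad m=\big\lceil(d+2)/\eta\big\rceil,\qquad K=\big\lceil b\,r_n^{1/(2p)}\big\rceil .
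\end{equation}
Then $m$ does not depend on $n$, and $M=b^m\ge r_n$. This resolution is ample for a Lipschitz target. For a distribution function of unknown H\"older order, the axes are first reparametrised by the following \emph{marginal step}.

For each $k$, apply the one-dimensional Algorithm \ref{alg:prune} to $t\mapsto\hF(1,\dots,1,t,1,\dots,1)$, with $t$ in position $k$. Use degree $1$, base $2$, depth $m':=\lceil(\log r_n)^2\rceil$ and $K':=\lceil r_n^{1/2}\log r_n\rceil$ retained cells per level. This takes at most $3m'K'=o(M)$ nodes. Add to them the multiples of $1/\lfloor M/2\rfloor$ in $[0,1]$, and bisect gaps by a fixed rule until there are exactly $M+1$ points $0=t_{k,0}<\dots<t_{k,M}=1$. This is possible for large $n$, and adding points requires no evaluation of $\hF$. Let $\tau_k$ be the piecewise linear map with $\tau_k(i/M)=t_{k,i}$, and put $\tau(\x):=(\tau_1(x_1),\dots,\tau_d(x_d))$.

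\begin{theorem}\label{thm:weak}
Let Condition \ref{cond:clt} hold and fix $\eta>0$. Consider any of the following cases.
\begin{enumerate}
\item[(a)] $F\in\cD\cap\cH$, and $\tF:=\{\cS(\hF\circ\tau)\}\circ\tau^{-1}$ with $p=1$ in \eqref{eq:tuning}. If $F$ is Lipschitz, $\tau$ may be replaced by the identity.
\item[(b)] $F\in\cC^s$, and $\tF:=\PP_{M_n}\hF$ with $q=s$ and $\liminf M_n/r_n^{1/(2s)}>0$.
\item[(c)] $F\in\cM^s$, and $\tF:=\cS\hF$ in the fixed-node version with $p=s$ in \eqref{eq:tuning}.
\end{enumerate}
Then
\begin{equation}\label{eq:equiv}
r_n^{1/2}\norm{\tF-\hF}=o_p(1),
\end{equation}
and hence $r_n^{1/2}(\tF-F)\rightsquigarrow Z$ in $\ell^\infty(\X)$. The number of nodes is bounded by a deterministic sequence that is $o(r_n^{1/2+\eta})$ in (a), equals $(sM_n+1)^d$ in (b), and is $o(r_n^{1/(2s)+\eta})$ in (c).
\end{theorem}

\subsection{Computation algorithm}

The band uses the sup-$t$ calibration of \citet{cfm}. Let $Z_n^*$ be a bootstrap version of $Z_n$, let $\widehat\sigma$ be a scale estimator such as the normalised bootstrap interquartile range, and fix $\alpha\in(0,1)$. As usual, simulation error in bootstrap quantiles is ignored.

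\begin{algorithm}[H]
\caption{Sup-$t$ band with centre $\tF$ and calibration mesh $1/G_n$}\label{alg:band}
\begin{enumerate}
\item Compute $\tF$ once, from the original sample.
\item Compute $\widehat\sigma$ and the bootstrap draws on $\X_n:=\{0,1/G_n,\dots,1\}^d$. Let $\widetilde\sigma$ be the multilinear interpolant of $\widehat\sigma$ from $\X_n$.
\item Let $\widehat t_n$ be the conditional $(1-\alpha)$-quantile of $\max_{\x\in\X_n}|Z_n^*(\x)|/\widehat\sigma(\x)$.
\item Report $\cB_n(\x):=\big[\tF(\x)-r_n^{-1/2}\,\widehat t_n\widetilde\sigma(\x),\ \tF(\x)+r_n^{-1/2}\,\widehat t_n\widetilde\sigma(\x)\big]$ for $\x\in\X$.
\end{enumerate}
\end{algorithm}

The selection of cells is not repeated in the bootstrap samples. In cases (a) and (c) of Theorem \ref{thm:weak}, take $G_n=b$, which adds $o(r_n^\eta)$ nodes. In case (b), take $G_n=M_n$, which adds none.

\subsection{Validity of confidence bands}

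The next condition lists consequences of the bootstrap assumptions in \citet[Condition 3.2 and the discussion following it]{tsyawo}.

\begin{condition}\label{cond:boot}
The standard deviation $\sigma(\x)$ of $Z(\x)$ is positive on $\X$, and $\norm{\widehat\sigma-\sigma}=o_p(1)$. Conditionally on the data, $Z_n^*\rightsquigarrow Z$ in $\ell^\infty(\X)$ in probability.
\end{condition}

Let $t_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\norm{Z/\sigma}$.

\begin{theorem}\label{thm:band}
Let Conditions \ref{cond:clt} and \ref{cond:boot} hold, let $\tF$ satisfy \eqref{eq:equiv}, and let $G_n\to\infty$. Then the endpoints of $\cB_n$ equal $\hF\pm r_n^{-1/2}t_{1-\alpha}\sigma+o_p(r_n^{-1/2})$ uniformly on $\X$, and
\[
\lim_{n\to\infty}\Prob\big[F(\x)\in\cB_n(\x)\ \ \forall\,\x\in\X\big]=1-\alpha .
\]
In particular, for any $\eta>0$ and $c>0$, these conclusions are attained with a total number of nodes that, for large $n$, is at most
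\[
r_n^{1/2+\eta}\ \text{ if }F\in\cD\cap\cH,\qquad
c\,r_n^{d/(2s)}\ \text{ if }F\in\cC^s,\qquad
r_n^{1/(2s)+\eta}\ \text{ if }F\in\cM^s .
\]
\end{theorem}

The band therefore agrees to first order with the band computed on the continuum. The second budget, with $s=2$, improves on $\omega(r_n^{d/4})$ under the hypotheses of \citet{tsyawo}. The first lowers the exponent for twice continuously differentiable distribution functions when $d\ge3$, and for H\"older continuous ones when $d\ge2$. The third, with $s=2$, nearly recovers the univariate rate $r_n^{1/4}$ in every dimension.

\subsection{Hadamard differentiable transformations}

Suppose that $\bm F=(F_1,\dots,F_J)$ has components in $\cD\cap\cH$ and that their estimators satisfy Condition \ref{cond:clt} jointly. Apply Theorem \ref{thm:weak}(a) to each component. Let $\phi$ be Hadamard differentiable at $\bm F$ tangentially to the continuous functions, with $\widehat{\bm F}$ and $\widetilde{\bm F}$ in its domain. By \eqref{eq:equiv}, the two estimators converge jointly to the same Gaussian element. The delta method \citep[Theorem 3.9.4]{vdvw}, applied to the pair, gives
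\[
r_n^{1/2}\big\{\phi(\widetilde{\bm F})-\phi(\widehat{\bm F})\big\}=o_p(1).
\]
If $\phi(\widehat{\bm F})$ satisfies Conditions \ref{cond:clt} and \ref{cond:boot}, Theorem \ref{thm:band} therefore yields a band for $\phi(\bm F)$ from $r_n^{1/2+\eta}$ nodes. This covers the counterfactual distribution and the distributional treatment effect in \citet[Section 4]{tsyawo}, which are linear combinations of group--time distribution functions. Pruning is applied to each distribution function before the contrast is formed, since Lemma \ref{lem:prune}(a) uses the positivity of $\mu$.

\section{Sharpness of the Rate Conditions}\label{sec:sharp}

\subsection{The multilinear band}

The band of \citet{tsyawo} is Algorithm \ref{alg:band} with $q=1$, $\tF=\PP_{L_n-1}\hF$ and $G_n=L_n-1$. Its limiting coverage can be found for every grid rate. Define
\[
\lambda_n:=\frac{r_n^{1/2}}{(L_n-1)^2},\qquad
\kappa_\pm(\x):=\frac18\sum_{k=1}^d\max\{\pm\partial_k^2F(\x),0\}.
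\]

\begin{theorem}\label{thm:linear}
Let Conditions \ref{cond:clt} and \ref{cond:boot} hold, and let $F\in\cC^2$ have $\partial_k^2F\not\equiv0$ for some $k$. If $\lambda_n\to\lambda\in[0,\infty]$, the coverage of the multilinear band converges to $\pi(\lambda)$, where $\pi(\infty):=0$ and otherwise
\[
\pi(\lambda):=\Prob\big[-t_{1-\alpha}\sigma+\lambda\kappa_-\le Z\le t_{1-\alpha}\sigma-\lambda\kappa_+\ \text{ on }\X\big].
\]
Moreover, $\pi(\lambda)<\pi(0)=1-\alpha$ for every $\lambda>0$. Hence the coverage tends to $1-\alpha$ if and only if $L_n=\omega(r_n^{1/4})$.
\end{theorem}

Any saving in nodes thus requires a change of construction.

\subsection{Arbitrary procedures}

A \emph{model} consists of a target $F$, not depending on $n$, and sequences $\hF$, $\widehat\sigma$ and $Z_n^*$ satisfying Conditions \ref{cond:clt} and \ref{cond:boot} for the given $r_n$. A \emph{procedure with budget $N_n$} visits at most $N_n$ nodes. At each node it observes $\hF$, $\widehat\sigma$ and any number of bootstrap draws. It then reports a band whose endpoints are measurable functions of these observations, of an independent random seed, and of $\x$. The nodes are \emph{fixed} if they are non-random. They are \emph{sequential} if each may depend measurably on the seed and on earlier observations.

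A procedure is \emph{valid on a class} if, in every model whose target lies in that class, its coverage tends to $1-\alpha$ and its maximal width is $O_p(r_n^{-1/2})$. Consider the budget conditions
\[
(\mathrm A_s)\quad\liminf_{n\to\infty}\frac{N_n}{r_n^{d/(2s)}}>0,
\qquad\qquad
(\mathrm B_p)\quad\liminf_{n\to\infty}\frac{\log N_n}{\log r_n}>\frac1{2p}.
\]

\begin{theorem}\label{thm:budget}
Let $s\ge1$ be an integer. A valid procedure with budget $N_n$ exists if and only if the condition in the following table holds.
\begin{center}\upshape
\begin{tabular}{llcc}
\toprule
Class & Dimension & Fixed nodes & Sequential nodes\\
\midrule
$\cC^s$ & $d\ge1$ & $(\mathrm A_s)$ & $(\mathrm A_s)$\\
$\cD\cap\cC^s$ & $d\le s$ & $(\mathrm A_s)$ & $(\mathrm A_s)$\\
$\cD\cap\cC^s$ & $d>s$ & $(\mathrm A_s)$ & $(\mathrm B_1)$\\
$\cM^s$ & $d\ge2$ & $(\mathrm B_s)$ & $(\mathrm B_s)$\\
\bottomrule
\end{tabular}
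\end{center}
For $\cD\cap\cH$ with $d\ge2$ and sequential nodes, the condition is $(\mathrm B_1)$. When the relevant condition fails, for each procedure there are a model with target in the class and a subsequence along which, for every $A<\infty$,
\begin{equation}\label{eq:fail}
\Prob\big[\text{the band covers $F$ and has maximal width at most }Ar_n^{-1/2}\big]\to0 .
\end{equation}
\end{theorem}

The failure in \eqref{eq:fail} occurs at a single target, so it does not come from asking for uniformity over the class. The models used in the proof have an asymptotically linear estimator and a Gaussian multiplier bootstrap, as in the stronger conditions of \citet{tsyawo}. For $(\mathrm A_s)$ the estimator is a sample mean. For $(\mathrm B_p)$ it is a sample mean with a deterministic bias of order $o(r_n^{-1/2})$.

\begin{remark}
Theorem \ref{thm:budget} concerns procedures that rely on Conditions \ref{cond:clt} and \ref{cond:boot} alone. More information about the estimator can reduce the factor $r_n^\eta$. Suppose that $F\in\cD$ is Lipschitz and that $\osc(Z_n,r_n^{-1/(2d)})=o_p((\log r_n)^{-d})$. Take $q=1$, $b=2$, $m=\lceil\log_2r_n\rceil$ and $K=\omega(r_n^{1/2}(\log r_n)^d)$. Lemmata \ref{lem:tensor}(a) and \ref{lem:prune}(a) then give \eqref{eq:equiv}, so by \eqref{eq:count} any budget $N_n=\omega(r_n^{1/2}(\log r_n)^{2d})$ suffices. Under the two conditions alone, no power of $\log r_n$ suffices when $d\ge2$.
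\end{remark}

\section{Conclusion}\label{sec:concl}

For a general twice continuously differentiable target, uniform inference needs a number of nodes of order $r_n^{d/4}$, and any positive multiple of this number is enough. For distribution functions, sequential selection reduces the requirement to $r_n^{1/2+\eta}$ in every dimension, under H\"older continuity alone. The resulting band has the same first-order width and coverage as the band computed on the continuum.

These results are asymptotic, with $d$ and $\eta$ fixed. The constants contain the factor $m^d$, which is large when $d$ is large or $\eta$ is small. No simulations are reported, and the choice of $b$, $m$ and $K$ in moderate samples is not addressed.

\newpage
\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\begin{center}
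{\Large\bfseries Appendix}
\end{center}

\section{Proofs of Results}

\subsection{Proof of Lemma \ref{lem:tensor}}

The value $\PP_Mf(\x)$ is a weighted sum of values of $f$ at nodes within distance $1/M$ of $\x$. The weights sum to one, and their absolute values sum to at most $\Lambda^d$. This proves (a).

For (b), subtract from $f$ its Taylor polynomial of total degree $q$ at $\x$. The polynomial is reproduced by $\PP_M$. Since the derivatives of order $q$ are uniformly continuous, the remainder is $o(M^{-q})$ at the relevant nodes, uniformly in $\x$.

For (c), use the Taylor polynomial of total degree two in the same way. Multilinear interpolation reproduces all its terms except $\frac12\partial_k^2f(\x)(y_k-x_k)^2$, $1\le k\le d$. The interpolant of $\y\mapsto(y_k-x_k)^2$, evaluated at $\x$, is
\[
(1-\delta_k)\frac{\delta_k^2}{M^2}+\delta_k\frac{(1-\delta_k)^2}{M^2}=\frac{\delta_k(1-\delta_k)}{M^2}.
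\]
Summing over $k$ gives the claim. \qed

\subsection{Proof of Lemma \ref{lem:prune}}

Call a level \emph{coarse} if $b^{|\jj|}\le K$, and \emph{fine} otherwise. By induction on $|\jj|$, every cell of a coarse level is retained.

Let $R=I_1\times\dots\times I_d$ have a fine level. Some side $I_k$ then has length less than $K^{-1/d}$, and in particular $j_k\ge1$. Define $e'$ from $e$ by fixing the $k$th argument at the right endpoint of $I_k$. Then $|e-e'|\le\varrho$ on the closure of $R$. Both $D_{j_k}$ and $\Delta_{I_k}$ annihilate constants, so $D_Re'=0$ and $\Delta_Re'=0$. The absolute weights of each univariate $D_j$ sum to at most $2\Lambda$, and those of each $\Delta_I$ to at most $2$. Therefore
\begin{equation}\label{eq:noise}
\norm{D_Re}\le(2\Lambda)^d\varrho,\qquad|\Delta_Re|\le2^d\varrho .
\end{equation}
A point belongs to at most one cell of each level. By \eqref{eq:hier} and \eqref{eq:noise},
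\begin{equation}\label{eq:drop}
\norm{\cS f-\PP_Mf}\le m^d\Big\{\max_{R\text{ not retained}}\norm{D_RF}+(2\Lambda)^d\varrho\Big\},
\end{equation}
where an empty maximum is zero.

\textbf{Part (a):} The first claim is that every cell with $\mu(R)>K^{-1}+2^{d+1}\varrho$ is retained. Argue by induction on $|\jj|$. Only fine levels need attention. The cell of level $\jj^-$ that contains $R$ has mass at least $\mu(R)$, so it is retained and $R$ is a candidate. If $R$ were not retained, there would be $K$ cells $R'$ of level $\jj$ with $\Delta_{R'}f\ge\Delta_Rf$. By \eqref{eq:noise}, each would satisfy
\[
\mu(R')\ge\Delta_{R'}f-2^d\varrho\ge\Delta_Rf-2^d\varrho\ge\mu(R)-2^{d+1}\varrho>K^{-1}.
\]
These cells are disjoint, which contradicts $\mu(\X)\le1$.

Next, write $F(\x)=\int\prod_k\one_{[y_k,1]}(x_k)\,d\mu(\y)$. For $\x\in R$,
\[
D_RF(\x)=\int\prod_{k=1}^d\big(D_{j_k}\one_{[y_k,1]}\big)(x_k)\,d\mu(\y).
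\]
If $y_k\notin I_k$, then $j_k\ge1$ and $I_k=(u,v]$, with $y_k\le u$ or $y_k>v$. In either case $\one_{[y_k,1]}$ is constant on $[u,v]$, so the $k$th factor is zero. The integrand thus vanishes for $\y\notin R$, and its absolute value is at most $(2\Lambda)^d$. Hence $\norm{D_RF}\le(2\Lambda)^d\mu(R)$. Combine this with the first claim and \eqref{eq:drop}.

\textbf{Part (b):} For $j\ge1$, $D_j$ annihilates polynomials of degree at most $s-1$. On an interval $I$ of level $j$, Taylor's theorem therefore gives $\sup_I|D_jg|\le2\Lambda b^{-js}\norm{g^{(s)}}$. Also $\norm{D_0g}\le\Lambda\norm g$. These operators are finite combinations of point evaluations, so they commute with differentiation in the other coordinates. Applying the bounds one coordinate at a time yields
\[
\norm{D_RF}\le(2\Lambda)^d\,b^{-s|\jj|}\max_{\bm\nu\in\{0,s\}^d}\norm{\partial^{\bm\nu}F}.
\]
A cell that is not retained has $b^{-|\jj|}<K^{-1}$, and \eqref{eq:drop} completes the proof. \qed

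\subsection{Proof of Theorem \ref{thm:weak}}

For fixed $h$, the map $\osc(\cdot,h)$ is continuous on $\ell^\infty(\X)$. It is monotone in $h$, and $\osc(Z,h)\to0$ almost surely as $h\to0$. Condition \ref{cond:clt} therefore implies
\begin{equation}\label{eq:equi}
\osc(Z_n,h_n)=o_p(1)\quad\text{whenever }h_n\to0 .
\end{equation}
Under \eqref{eq:tuning}, the count \eqref{eq:count} is $O(b^{d+1}r_n^{1/(2p)})=o(r_n^{1/(2p)+\eta})$. The marginal step adds $O(r_n^{1/2}(\log r_n)^3)$ nodes. This proves the statements about node counts. It remains to prove \eqref{eq:equiv}, from which weak convergence follows by Slutsky's theorem.

\textbf{Part (a):} Each $\tau_k$ is an increasing bijection of $[0,1]$ with slope at most $M/\lfloor M/2\rfloor\le3$. Hence $F\circ\tau\in\cD$ and $\osc(Z_n\circ\tau,h)\le\osc(Z_n,3h)$. Apply Lemmata \ref{lem:prune}(a) and \ref{lem:tensor}(a) to each realisation of $\hF\circ\tau$. This gives
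\begin{equation}\label{eq:main}
\begin{split}
r_n^{1/2}\norm{\tF-\hF}\le{}&Cm^d\big\{r_n^{1/2}K^{-1}+\osc(Z_n,3K^{-1/d})\big\}\\
&+C\big\{r_n^{1/2}\osc(F\circ\tau,1/M)+\osc(Z_n,3/M)\big\}.
\end{split}
\end{equation}
Here $m$ is fixed and $r_n^{1/2}/K\le1/b\to0$. By \eqref{eq:equi}, it suffices to show that
\begin{equation}\label{eq:marg}
\osc(F\circ\tau,1/M)=o_p(r_n^{-1/2}).
\end{equation}
If $F$ is Lipschitz and $\tau$ is the identity, this follows from $M\ge r_n$.

In general, let $\gamma$ be a H\"older exponent of $F$, and let $F_k(t):=F(1,\dots,1,t,1,\dots,1)$. Consider a gap $I=(t_{k,i-1},t_{k,i}]$. Among the intervals retained in the $k$th marginal run that contain $I$, take the one of highest level. Its midpoint is a node of that run, so $I$ lies in one of its two half-open halves, say $I'$. There are two possibilities. If $I'$ has level $m'$, its mass under $F_k$ is at most $C2^{-\gamma m'}$. Otherwise $I'$ is a cell that was not retained, and Lemma \ref{lem:prune}(a) in dimension one bounds its mass. Thus
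\[
\max_{k,i}\{F_k(t_{k,i})-F_k(t_{k,i-1})\}\le C2^{-\gamma m'}+\frac1{K'}+4r_n^{-1/2}\osc(Z_n,1/K')=o_p(r_n^{-1/2}).
\]
Every $F\in\cD$ satisfies $|F(\x)-F(\y)|\le\sum_k|F_k(x_k)-F_k(y_k)|$. Hence $\osc(F\circ\tau,1/M)$ is at most $2d$ times the maximum above, which proves \eqref{eq:marg}.

\textbf{Part (b):} By Lemma \ref{lem:tensor}(a)--(b) and \eqref{eq:equi},
\[
r_n^{1/2}\norm{\PP_{M_n}\hF-\hF}\le\Lambda^d\osc(Z_n,1/M_n)+r_n^{1/2}\,o(M_n^{-s})=o_p(1),
\]
because $r_n^{1/2}M_n^{-s}$ is bounded.

\textbf{Part (c):} By Lemma \ref{lem:prune}(b), inequality \eqref{eq:main} holds with $\tau$ the identity, $K^{-s}$ in place of $K^{-1}$, and $C$ depending on $F$. Now $r_n^{1/2}K^{-s}\le b^{-s}\to0$, and \eqref{eq:marg} holds because $F$ is Lipschitz. \qed

\subsection{Proof of Theorem \ref{thm:band}}

Since $Z$ is Gaussian with continuous paths, its covariance is continuous. Thus $\sigma$ is continuous and bounded away from zero, and $W:=Z/\sigma$ is a continuous Gaussian process with unit variance. The following standard facts are proved for completeness.

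\begin{lemma}\label{lem:gauss}
\begin{enumerate}
\item[(a)] For continuous $f_+$ and $f_-$, the variable $\sup_\X\max\{W+f_+,-W+f_-\}$ has no atoms.
\item[(b)] For $\x_0\in\X$ and $0\le u<v$, $\Prob[W(\x_0)>u,\ \norm W<v]>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $W=\rho\,W(\x_0)+W^\perp$, where $\rho(\x)$ is the correlation of $W(\x)$ with $W(\x_0)$. Then $W^\perp$ is independent of $W(\x_0)$.

There is a neighbourhood $U$ of $\x_0$ on which $\rho\ge1/2$. Given $W^\perp$, each of $\sup_U(W+f_+)$ and $\sup_U(-W+f_-)$ is strictly monotone in $W(\x_0)$, so neither has an atom. Finitely many such neighbourhoods cover $\X$, and a maximum of finitely many atomless variables is atomless. This proves (a).

For (b), fix $\delta>0$. By separability of the space of continuous functions, $W^\perp$ falls in some ball of radius $\delta/2$ with positive probability. It has the law of $(W'-W'')/\sqrt2$ for independent copies $W'$ and $W''$, so $\Prob[\norm{W^\perp}<\delta]>0$. Take $\delta=(v-u)/2$, intersect with the independent event $u<W(\x_0)<u+\delta$, and use $|\rho|\le1$.
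\end{proof}

By the lemma, the distribution function of $\norm W$ is continuous and strictly increasing on $[0,\infty)$, and $t_{1-\alpha}>0$. Multilinear weights are non-negative, so
\[
\norm{\widetilde\sigma-\sigma}\le\norm{\widehat\sigma-\sigma}+\osc(\sigma,1/G_n)=o_p(1).
\]
Furthermore,
\[
\Big|\max_{\x\in\X_n}\frac{|Z_n^*(\x)|}{\widehat\sigma(\x)}-\norm{Z_n^*/\sigma}\Big|
\le\norm{Z_n^*}\,\norm{1/\widehat\sigma-1/\sigma}+\osc(Z_n^*/\sigma,1/G_n).
\]
By Condition \ref{cond:boot} and the argument for \eqref{eq:equi}, the right-hand side tends to zero in conditional probability, in probability. The conditional law of the grid maximum therefore converges weakly, in probability, to that of $\norm W$. Hence $\widehat t_n\to_pt_{1-\alpha}$.

Together with \eqref{eq:equiv}, these limits give the expansion of the endpoints. They also give
\[
r_n^{1/2}\norm{(\tF-F)/\widetilde\sigma}-\widehat t_n\rightsquigarrow\norm W-t_{1-\alpha}.
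\]
When $\widetilde\sigma>0$, which has probability tending to one, the band covers $F$ exactly when the left-hand side is non-positive. The limit has no atom at zero, so the coverage tends to $1-\alpha$. The budgets follow from Theorem \ref{thm:weak} and the choices of $G_n$ after Algorithm \ref{alg:band}. For $\cC^s$ and a budget $N_n$, take $M_n=\lfloor(N_n^{1/d}-1)/s\rfloor$. \qed

\subsection{Proof of Theorem \ref{thm:linear}}

Put $M=L_n-1$ and $\beta_M:=M^2(\PP_MF-F)$, so that
\[
r_n^{1/2}(\PP_M\hF-F)=\PP_MZ_n+\lambda_n\beta_M .
\]
Given $\x$, define $\x^+$ and $\x^-$ in a closed grid cube containing $\x$ as follows. The $k$th coordinate of $\x^\pm$ is the midpoint of the $k$th side if $\pm\partial_k^2F(\x)>0$, and an endpoint otherwise. By Lemma \ref{lem:tensor}(c) and uniform continuity of the second derivatives, as $M\to\infty$ and uniformly in $\x$,
\begin{equation}\label{eq:beta}
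-\kappa_-(\x)-o(1)\le\beta_M(\x)\le\kappa_+(\x)+o(1),\qquad\beta_M(\x^\pm)=\pm\kappa_\pm(\x)+o(1).
\end{equation}

\textbf{Part (a):} Suppose that $\lambda<\infty$. Then $M\to\infty$. The previous proof gives $\norm{\widetilde\sigma-\sigma}=o_p(1)$ and $\widehat t_n\to_pt_{1-\alpha}$, neither of which used \eqref{eq:equiv}. Also $\norm{\PP_MZ_n-Z_n}=o_p(1)$. It follows that
\[
\sup_\X\frac{|\PP_MZ_n+\lambda_n\beta_M|}{\widetilde\sigma}
=\sup_\X\frac{\max\{Z_n+\lambda\kappa_+,\,-Z_n+\lambda\kappa_-\}}{\sigma}+o_p(1).
\]
Indeed, the first part of \eqref{eq:beta} gives the upper bound. For the lower bound, evaluate the ratio on the left at $\x^\pm$, and use the second part of \eqref{eq:beta}, \eqref{eq:equi} and the continuity of $\sigma$. By the continuous mapping theorem and Lemma \ref{lem:gauss}(a), the coverage tends to $\pi(\lambda)$.

The event defining $\pi(\lambda)$ is contained in $\{\norm W\le t_{1-\alpha}\}$. Let $\lambda>0$. Replacing $(F,Z)$ by $(-F,-Z)$ if necessary, choose $\x_0$ with $\kappa_+(\x_0)>0$. By Lemma \ref{lem:gauss}(b), the event
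\[
\big\{W(\x_0)>t_{1-\alpha}-\lambda\kappa_+(\x_0)/\sigma(\x_0),\ \ \norm W<t_{1-\alpha}\big\}
\]
has positive probability. It is disjoint from the event defining $\pi(\lambda)$, so $\pi(\lambda)<1-\alpha$.

\textbf{Part (b):} Suppose that $\lambda=\infty$. By \eqref{eq:beta}, $\liminf_{M\to\infty}\norm{\beta_M}>0$. Moreover, $\beta_M\not\equiv0$ for every $M$. Otherwise each $\partial_k^2F$ would vanish inside every grid cube, and by continuity everywhere. Hence $\inf_M\norm{\beta_M}>0$ and $\lambda_n\norm{\beta_M}\to\infty$. On the other hand, $\norm{\PP_MZ_n}\le\norm{Z_n}$ and $\norm{\widetilde\sigma}\le\norm{\widehat\sigma}$, while $\widehat t_n$ is at most the conditional $(1-\alpha)$-quantile of $\norm{Z_n^*}/\inf_\X\widehat\sigma$. All three are $O_p(1)$, so the coverage tends to zero.

Finally, $L_n=\omega(r_n^{1/4})$ is equivalent to $\lambda_n\to0$. If this fails, apply the above along a subsequence on which $\lambda_n$ has a limit in $(0,\infty]$. \qed

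\subsection{Proof of Theorem \ref{thm:budget}}

Sufficiency follows from Theorems \ref{thm:weak} and \ref{thm:band}, since cases (b) and (c) of Theorem \ref{thm:weak} use fixed nodes. For necessity, note that fixed nodes are a special case of sequential nodes and that $\cD\cap\cC^1\subset\cD\cap\cH$. It is enough to prove \eqref{eq:fail} in three cases.
\begin{enumerate}
\item[I.] $(\mathrm A_s)$ fails, the nodes are sequential, and the class is $\cC^s$, or $\cD\cap\cC^s$ with $d\le s$.
\item[II.] $(\mathrm A_s)$ fails, the nodes are fixed, and the class is $\cD\cap\cC^s$.
\item[III.] $(\mathrm B_p)$ fails, the nodes are sequential, and $d\ge2$. Either $p=1$ and the class is $\cD\cap\cC^s$ with $s<d$, or $p=s$ and the class is $\cM^s$.
\end{enumerate}
Part (a) constructs a random target that contains one hidden perturbation for each sample size in a subsequence. Part (b) shows that some realisation of this target defeats the procedure.

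\textbf{Part (a):} Fix a smooth $\chi:\R\to[0,1]$ with $\chi(0)=1$ and compact support in $(-1,1)$. For $\z\in[1/4,3/4]^d$ and $\bm w\in(0,1/4]^d$, put
\[
\chi_{\z,\bm w}(\x):=\prod_{k=1}^d\chi\Big(\frac{x_k-z_k}{w_k}\Big),\qquad
Q(\z,\bm w):=\prod_{k=1}^d(z_k-w_k,z_k+w_k).
\]
For each integer $i\ge1$, the construction provides a sample size $n_i$, increasing in $i$, and a point $\z_i$. It also provides a set $E_i$ and a smooth function $g_i$, both determined by $\z_i$, and a non-random smooth function $u_i$. The $\z_i$ are independent and uniform on $[1/4,3/4]^d$ in Cases I and III, and non-random in Case II. With $\epsilon_i:=r_{n_i}^{-1/2}$, the following properties will hold.
\begin{enumerate}
\item[(P1)] $g_i(\z_i)=2^i\epsilon_i$, and $|g_i|\le2^{-i}\epsilon_i$ outside $E_i$.
\item[(P2)] In Cases I and III, any set of at most $N_{n_i}$ nodes that is independent of $\z_i$ meets $E_i$ with probability at most $2^{-i}$. In Case II, the nodes of the procedure at sample size $n_i$ miss $E_i$.
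\item[(P3)] There is an $i_0$ such that, for all values of the $\z_i$ and all $a_i\in[0,1]$, the class contains
\begin{equation}\label{eq:target}
F(\x):=\frac12\prod_{k=1}^dx_k+\sum_{i\ge i_0}\{u_i(\x)+a_ig_i(\x)\}.
\end{equation}
\end{enumerate}
In Cases I and III, $E_i$ is the translate by $\z_i$ of a non-random set. The density of $\z_i$ is at most $2^d$, so (P2) holds as soon as
\begin{equation}\label{eq:vol}
2^dN_{n_i}\vol(E_i)\le2^{-i}.
\end{equation}
Below, $C$ does not depend on $i$, and $n_i$ is taken so large that all half-widths are at most $1/4$.

\emph{Case I.} Let $w=(4^i\epsilon_i)^{1/s}$ and $\bm w=(w,\dots,w)$. Set
\[
g_i:=2^i\epsilon_i\,\chi_{\z_i,\bm w},\qquad E_i:=Q(\z_i,\bm w),\qquad u_i:=0.
\]
Property (P1) is clear. Since $\vol(E_i)=2^d4^{id/s}r_{n_i}^{-d/(2s)}$ and $(\mathrm A_s)$ fails, \eqref{eq:vol} holds for arbitrarily large choices of $n_i$. Every derivative of $g_i$ of total order at most $s$ is bounded by $C2^i\epsilon_iw^{-s}=C2^{-i}$, so $F\in\cC^s$. If $d\le s$, this includes
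\begin{equation}\label{eq:dens}
\norm{\partial_1\cdots\partial_dg_i}\le C2^{-i}.
\end{equation}
Each $g_i$ vanishes near the boundary of $\X$. Hence $F(\x)$ is the integral over $\prod_k[0,x_k]$ of $\frac12+\sum_{i\ge i_0}a_i\partial_1\cdots\partial_dg_i$. By \eqref{eq:dens}, this density is positive when $i_0$ is large. Its total mass is $F(1,\dots,1)=1/2$. Thus $F\in\cD$.

\emph{Case II.} Keep $w$, $n_i$, $g_i$ and $E_i$ from Case I. By \eqref{eq:vol}, there is a value of $\z_i$ for which $E_i$ contains none of the fixed nodes. Fix that value. Choose a smooth function $\Xi$ that is zero on $(-\infty,-1]$, is constant on $[1,\infty)$, and satisfies $\Xi'\ge|\chi'|$. Put
\[
u_i(\x):=2^i\epsilon_i\prod_{k=1}^d\Xi\Big(\frac{x_k-z_{i,k}}{w}\Big).
\]
The derivatives of $u_i$ of total order at most $s$ are also bounded by $C2^{-i}$, so $F\in\cC^s$. The function $u_i+a_ig_i$ vanishes whenever some $x_k=0$, and $\partial_1\cdots\partial_d(u_i+a_ig_i)\ge0$ by the choice of $\Xi$. It is therefore the distribution function of a positive measure of mass at most $C2^{-i}$. For large $i_0$, the total mass in \eqref{eq:target} is at most one, so $F\in\cD$.

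\emph{Case III.} Here $g_i$ is a sum of many low bumps with a common centre and very different shapes. Let $v=\epsilon_i^{1/p}<1$ and $J=4^i$. For $1\le\ell\le J$, define
\[
\theta_\ell:=\frac{\ell}{d^2J},\qquad
\bm w^{(\ell)}:=2^iv^{1/d}\,\big(v^{\theta_\ell},v^{-\theta_\ell},1,\dots,1\big).
\]
The entries of $\bm w^{(\ell)}$ have product $2^{id}v$. They lie between $v^{1/d+1/d^2}$ and $2^iv^{1/d-1/d^2}$, so for fixed $i$ they tend to zero as $n_i\to\infty$. Set
\[
g_i:=2^{-i}\epsilon_i\sum_{\ell=1}^J\chi_{\z_i,\bm w^{(\ell)}},\qquad
E_i:=\bigcup_{\ell<\ell'}\big\{Q(\z_i,\bm w^{(\ell)})\cap Q(\z_i,\bm w^{(\ell')})\big\},\qquad u_i:=0 .
\]
All $J$ bumps equal one at $\z_i$, and at most one is non-zero at any point outside $E_i$. This gives (P1). The intersection indexed by $\ell<\ell'$ has volume $2^{(i+1)d}v^{1+\theta_{\ell'}-\theta_\ell}$. Consequently,
\[
\vol(E_i)\le J^2\,2^{(i+1)d}\,r_{n_i}^{-\{1+1/(d^2J)\}/(2p)} .
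\]
For fixed $i$, the exponent of $1/r_{n_i}$ strictly exceeds $1/(2p)$. Since $(\mathrm B_p)$ fails, \eqref{eq:vol} holds for arbitrarily large choices of $n_i$.

For $\bm\nu\in\{0,\dots,p\}^d$, using $dp\ge2$,
\[
\norm{\partial^{\bm\nu}g_i}\le C2^i\epsilon_i\,(2^{id}v)^{-p}=C2^{i(1-dp)}\le C2^{-i}.
\]
Hence $F\in\cM^p$. The bound includes \eqref{eq:dens}, so $F\in\cD$ for large $i_0$, as in Case I. If $p=1$ and $s\le d-1$, every derivative of $g_i$ of total order at most $s$ is bounded by
\[
C2^iv\cdot v^{-(d-1)(1/d+1/d^2)}=C2^iv^{1/d^2}.
\]
Choose $n_i$ so large that this is at most $2^{-i}$. Then $F\in\cC^s$, which completes the verification of (P3).

\textbf{Part (b):} Let the $a_i$ be independent and uniform on $[0,1]$, and independent of the $\z_i$. Define $F$ by \eqref{eq:target}. Let $\zeta_1,\zeta_2,\dots$ and $\xi_1,\xi_2,\dots$ be standard normal variables, independent of each other and of everything else. Write $\bar\zeta_n$ for the mean of $\zeta_1,\dots,\zeta_n$, and put
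\[
\hF:=F+(n/r_n)^{1/2}\,\bar\zeta_n-H_n,\qquad
H_n:=\begin{cases}a_ig_i\one_{\X\setminus E_i}&\text{if }n=n_i\text{ for some }i\ge i_0,\\0&\text{otherwise.}\end{cases}
\]
Thus $\hF+H_n$ is the mean of the $n$ curves $F+(n/r_n)^{1/2}\zeta_l$, and $H_n=0$ in Cases I and II. Take
\[
Z_n^*:=n^{-1/2}\sum_{l=1}^n\xi_l(\zeta_l-\bar\zeta_n),\qquad
\widehat\sigma^2:=n^{-1}\sum_{l=1}^n(\zeta_l-\bar\zeta_n)^2,
\]
both constant in $\x$. Further bootstrap draws use independent copies of the $\xi_l$. By (P1), $r_n^{1/2}\norm{H_n}\to0$, so $Z_n=n^{1/2}\bar\zeta_n+o(1)$ uniformly on $\X$. Every realisation of $(\z_i,a_i)_{i\ge i_0}$ therefore defines a model, with $\sigma\equiv1$ and with target in the class by (P3).

Fix $i\ge i_0$ and $n=n_i$. The function $F^{(i)}:=F-a_ig_i$ is independent of $(\z_i,a_i)$, and
\[
\hF=\hF^{(i)}+a_ig_i\one_{E_i},\qquad\text{where}\quad\hF^{(i)}:=F^{(i)}+(n/r_n)^{1/2}\,\bar\zeta_n .
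\]
Run the procedure on $\hF$ and on $\hF^{(i)}$, with the same seed, scale estimate and bootstrap draws. Denote the lower endpoints of the two bands by $\underline B$ and $\underline B^{(i)}$. The second run is independent of $(\z_i,a_i)$. By (P2), its nodes miss $E_i$ with probability at least $1-2^{-i}$. On that event, induction on the order of the visits shows that the two runs use the same nodes and observe the same values. Hence $\underline B=\underline B^{(i)}$ there.

Let $S_i$ be the event $|\underline B(\z_i)-F(\z_i)|\le i\epsilon_i$. By (P1), $F(\z_i)=F^{(i)}(\z_i)+a_i2^i\epsilon_i$. The variable $a_i$ is uniform and independent of $\underline B^{(i)}(\z_i)-F^{(i)}(\z_i)$. Therefore
\[
\Prob(S_i)\le2^{-i}+\Prob\Big[\big|\underline B^{(i)}(\z_i)-F^{(i)}(\z_i)-a_i2^i\epsilon_i\big|\le i\epsilon_i\Big]\le(1+2i)2^{-i}.
\]
These bounds are summable. By Tonelli's theorem, there is a realisation of the whole sequence $(\z_i,a_i)_{i\ge i_0}$ given which the conditional probabilities of the $S_i$ are summable. Fix it. In the resulting model the target is non-random and $\Prob(S_i)\to0$. For $i\ge A$, the event in \eqref{eq:fail} at sample size $n_i$ is contained in $S_i$. This proves \eqref{eq:fail}.

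A valid procedure would, for large $A$, give the event in \eqref{eq:fail} a probability bounded away from zero for all large $n$. Hence no valid procedure exists. \qed

\end{document}
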